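\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,times,float}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Clow}{\underline{C}}
\newcommand{\Cup}{\overline{C}}

\begin{document}
\title{The Exact Value of Temporary Control for the M/M/1 Queue\\ and Bounds for Non-Exponential Control Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
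\maketitle

\begin{abstract}
In this article, we study an M/M/1 queue whose server may switch between two service rates during one period of random length, and is tied to one of them afterwards. For an exponentially distributed period and convex holding costs of subexponential growth, Kanavetas, Koopmans and Spieksma approximate the expected cost that this option saves. We determine this saved cost and an optimal threshold exactly, with or without discounting, under a condition weaker than convexity.

For a queue that starts in equilibrium, we then allow any length distribution with a finite mean. The saved cost lies between two explicit multiples of its value for an exponential period. For every length distribution, both multiples are best possible within our enlarged class of holding costs. In particular, a period with increasing failure rate saves between one and two times as much as an exponential period with the same mean. Finally, for a stationary start, convex holding costs and a length distribution without atoms, we approximate the saved cost with relative error $\epsilon$, in a number of explicit steps that depends only on $\epsilon$ and that distribution.
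\end{abstract}

\section{Introduction}\label{sect:intro}

The operator of a queue can lower its running costs by adapting the speed of service to the congestion. Sometimes this is possible only for a while, for instance as long as a piece of equipment lasts. The long-run average cost is then unaffected. The price worth paying for such an opportunity is the expected total cost that it saves.

Kanavetas, Koopmans and Spieksma~\cite{KKS} introduced this question for an M/M/1 queue with two service rates, convex holding costs and an exponentially distributed control period. Their main results \cite[Theorems~6.1 and~6.2]{KKS} approximate the saved cost of a stationary queue up to an additive error $\epsilon$ by Value Iteration (VI). The number of iterations grows without bound as $\epsilon$ tends to zero. It also does so as the discount rate tends to zero or, in the non-discounted case, as the period becomes long. Their optimality test for a threshold is not guaranteed to succeed \cite[Remarks~4.1 and~5.1]{KKS}. The sequel~\cite{KKS2} on repeated control periods uses the same saved cost as a critical repair cost, and obtains it from the same approximations. Both papers treat exponential periods only, although \cite{KKS} names the Weibull and hyperexponential distributions as other common lifetime models.

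This paper replaces the approximations by formulas and then removes the exponential assumption. Holding costs are always non-decreasing and of subexponential growth. The first three results below need Assumption~\ref{ass:F}, which is weaker than convexity. We obtain
\begin{itemize}
\item an explicit optimal threshold and the exact saved cost for an exponential period, for every discount rate $\alpha\geq0$, from every starting state and from the stationary distribution (Theorem~\ref{thm:exact});
\item for polynomial holding costs of fixed degree, exact evaluation of the threshold $i^*$ and the stationary saved cost with three square roots and $O(\log^2(i^*+2))$ arithmetic operations (Corollary~\ref{cor:poly});
\item for a stationary start and every length distribution with finite mean, the best constants, over this class of holding costs, in a two-sided comparison with the exponential case (Theorem~\ref{thm:compare});
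\item for a stationary start and convex holding costs, approximations and nearly optimal policies for every such distribution, with a relative error guarantee that is uniform over all queues if the distribution has no atoms (Theorem~\ref{thm:approx}).
\end{itemize}
The lower comparison constant is already best possible for convex holding costs. The instances that approach the upper one have concave holding costs, and we do not determine the best upper constant for convex costs.

Several of our tools come from earlier work. The threshold form of optimal service rate policies goes back to Crabill~\cite{Crabill} and Lippman~\cite{Lippman}. George and Harrison~\cite{GH} solve the average cost problem with permanent control through the increments of the value function and the convex conjugate of the service cost, and we use the same variables. Bhulai and Koole~\cite{BK} obtain value functions of fixed admission thresholds by solving difference equations. Ansell et al.~\cite{Ansell} derive an explicit index for the choice between serving a queue and not serving it. Our threshold criterion is an analogue for two positive rates and temporary control.

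The reduction of temporary control to a discounted problem is due to \cite[Section~5]{KKS}. Monotonicity of the saved cost in the queue length is shown in \cite[Proposition~2.2]{KKS2} for non-discounted convex costs, and Dimitrakopoulos and Burnetas~\cite{DB} have a related result for permanent control. We reprove it in the generality that we need. Replacing a time horizon by a chain of exponential phases is an idea of Carr~\cite{Carr}, which Bouchard, El Karoui and Touzi~\cite{BET} developed for stochastic control. What we add to it is an error bound that does not depend on the queue.

\subsection*{Problem description}

Arrivals form a Poisson process of rate $\lambda>0$. Service is exponential, at one of the rates $0<\mu_1<\mu_2$. These cost $0=c_{\mu_1}<c_{\mu_2}$ per time unit, also when the system is empty. Holding $i$ customers costs $h(i)$ per time unit, and costs are discounted at rate $\alpha\geq0$. The rate can be chosen freely up to a random time $T>0$, which is independent of the queue and has a finite mean. After $T$, a fixed rate $\mu\in\{\mu_1,\mu_2\}$ with $\mu>\lambda$ is used. We write
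\[
\delta=\mu_2-\mu_1,\qquad \kappa=c_{\mu_2}/\delta,\qquad \rho=\lambda/\mu,\qquad \pi(i)=(1-\rho)\rho^i,\qquad w(t)=\Prob(T>t).
\]
Let $\N=\{1,2,\dots\}$. For a function $f$ on $\N_0$, put $\Delta f(i)=f(i)-f((i-1)^+)$ and $\pi(f)=\sum_i\pi(i)f(i)$. We call $f$ \emph{moderate} if $f(i)=O(\zeta^i)$ for every $\zeta>1$. The next assumption holds throughout. Its growth condition is that of \cite[Assumption~3.1]{KKS}.

\begin{assumption}\label{ass:h}
The function $h$ is non-decreasing and moderate, and $h(0)=0$.
\end{assumption}

Let $D$ denote the increments of the value function of the queue with fixed rate $\mu$ (of the relative value function if $\alpha=0$). Formally, $D$ is the moderate solution of
\begin{equation}\label{eq:D}
(\alpha+\lambda+\mu)D(i)-\lambda D(i+1)-\mu D(i-1)=\Delta h(i),\quad i\in\N,\qquad D(0)=0.
\end{equation}
Lemma~\ref{lem:R} gives $D$ explicitly. For a given $\beta>0$, the following condition takes the place of convexity.

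\begin{assumption}\label{ass:F}
The function $\Delta h+\beta D$ is non-decreasing on $\N$.
\end{assumption}

By Lemma~\ref{lem:R}, a convex $h$ satisfies Assumption~\ref{ass:F} for every $\beta$. Thus, all instances of~\cite{KKS} are covered.

We construct all queues from one initial queue length, with distribution $p$, and three Poisson processes with rates $\lambda$, $\mu_1$ and $\delta$, all mutually independent. The first process, $A(t)$, counts arrivals. Points of the second are potential service completions, and so are points of the third while rate $\mu_2$ is in use. A \emph{policy} $\phi$ is a predictable $\{\mu_1,\mu_2\}$-valued process $a(t)$, independent of $T$. It may depend on time, on the history and on independent randomisation. We consider three queues:
\begin{itemize}
\item $X$, which always uses rate $\mu$;
\item $Y$, which always uses rate $a(t)$;
\item $Y^T$, which uses rate $a(t)$ up to time $T$ and rate $\mu$ afterwards.
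\end{itemize}
The cost saved by $\phi$, and the optimal saved cost, are
\begin{equation}\label{eq:defs}
\begin{split}
s^\phi_\alpha(p;T)&=\E\int_0^\infty e^{-\alpha t}\Big(h(X(t))-h(Y^T(t))+(c_\mu-c_{a(t)})\one_{\{t\leq T\}}\Big)dt,\\
s_\alpha(p;T)&=\sup_\phi s^\phi_\alpha(p;T).
\end{split}
\end{equation}
Here $p$ is either $\pi$ or the point mass at a state $i$, for which we write $i$. If $T$ is exponential with rate $\beta$, we drop $T$ from the notation. Then $s^\phi_\alpha(p)$ is the continuous time quantity of \cite[Equation~(1.1)]{KKS}.

The remainder of the paper has the following structure. Section~\ref{sect:reward} expresses the saved cost as a reward earned during the control period. Section~\ref{sect:opt} solves the resulting optimality equation, and Section~\ref{sect:exact} deduces the exact saved costs. General periods are the subject of Sections~\ref{sect:compare} and~\ref{sect:approx}. Section~\ref{sect:num} evaluates the formulas in examples. Two verifications are placed in the appendices.

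\section{The saved cost as an accumulated reward}\label{sect:reward}

We begin with the linear difference equation of a queue with a fixed rate $a>0$. Let $q\geq0$, with $q>0$ or $a>\lambda$, and define
\[
x(q,a)=\frac{q+\lambda+a-\sqrt{(q+\lambda+a)^2-4\lambda a}}{2a},\qquad z(q,a)=\frac a\lambda\,x(q,a).
\]
Abbreviate these to $x$ and $z$. The roots of $ay^2-(q+\lambda+a)y+\lambda$ are $x$ and $1/z$. Hence $0<x<1$ and $0<z\leq1$, with $z<1$ if $q>0$. For moderate $f$, put
\[
R_{q,a}f(i)=\frac1\lambda\sum_{l=0}^{i-1}z^l\sum_{k=1}^\infty x^kf(i-l+k-1),\qquad i\in\N_0.
\]

\begin{lemma}\label{lem:R}
The function $u=R_{q,a}f$ is the only moderate solution of
\begin{equation}\label{eq:lin}
(q+\lambda+a)u(i)-\lambda u(i+1)-au(i-1)=f(i),\quad i\in\N,\qquad u(0)=0.
\end{equation}
If $f\geq0$ on $\N$, then $u\geq0$. If $f$ is also non-decreasing on $\N$, then $u$ is non-decreasing.
\end{lemma}
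\begin{proof}
For $i\in\N$, let $B(i)=u(i)-zu(i-1)=\lambda^{-1}\sum_{k\geq1}x^kf(i+k-1)$. Then $(\lambda/x)B(i)-\lambda B(i+1)=f(i)$. This is Equation~\eqref{eq:lin}, because $\lambda z/x=a$ and $\lambda/x+\lambda z=q+\lambda+a$. Two solutions differ by a multiple of $x^{-i}-z^i$, which is not moderate. The other claims can be read off from the definition.
\end{proof}

In particular, $D=R_{\alpha,\mu}\Delta h\geq0$. Adding $\beta D$ to both sides of Equation~\eqref{eq:D} gives $D=R_{\alpha+\beta,\mu}(\Delta h+\beta D)$. Therefore, $D$ is non-decreasing under Assumption~\ref{ass:F}.

The generator of the queue under rate $a$ is $L_af(i)=\lambda\Delta f(i+1)-a\Delta f(i)$. All our queues are bounded by $Y(0)+A(t)$, and
\begin{equation}\label{eq:growth}
\E\,\zeta^{Y(0)+A(t)}=e^{\lambda(\zeta-1)t}\,\E\,\zeta^{Y(0)}<\infty,\qquad 1<\zeta<1/\rho.
\end{equation}
Thus, Dynkin's formula applies to moderate functions on bounded time intervals.

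Define the reward rate $r$ and, for a given policy, the means of $r$ and of its positive part by
\[
r(i,a)=(a-\mu)(D(i)-\kappa),\qquad m(t)=\E\,r(Y(t),a(t)),\qquad m_+(t)=\E\,r(Y(t),a(t))^+.
\]
The next lemma is a version of the usual policy improvement identity. Its proof is in Appendix~\ref{app:reward}.

\begin{lemma}\label{lem:reward}
For every policy, $s^\phi_\alpha(p;T)=\int_0^\infty e^{-\alpha t}w(t)m(t)\,dt$. Both sides are well defined in $[-\infty,\infty]$.
\end{lemma}

Let $\cC$ be the set of non-negative moderate functions that are non-decreasing if $\mu=\mu_1$, and non-increasing if $\mu=\mu_2$. By construction, $Y\leq X$ in the first case and $Y\geq X$ in the second. For $p=\pi$ and every policy, we therefore have
\begin{equation}\label{eq:deplete}
\E f(Y(t))\leq\E f(X(t))=\pi(f),\qquad f\in\cC,\ t\geq0.
\end{equation}

\section{The optimality equation and the structure of optimal policies}\label{sect:opt}

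With maxima taken over $a\in\{\mu_1,\mu_2\}$, define
\[
\chi(y)=\max_a\{ay-c_a\}=\mu_1y+\delta(y-\kappa)^+,\qquad \psi(y)=\max_a\,(a-\mu)(y-\kappa)=\chi(y)-\mu y+c_\mu.
\]
So $\psi(y)=\delta(y-\kappa)^+$ if $\mu=\mu_1$, and $\psi(y)=\delta(\kappa-y)^+$ if $\mu=\mu_2$. As we will see, the increments of the value function during control satisfy an equation of the form
\begin{equation}\label{eq:d}
(\theta+\lambda)d(i)-\lambda d(i+1)+\chi(d(i))-\chi(d(i-1))=F(i),\quad i\in\N,\qquad d(0)=0.
\end{equation}

\subsection{Explicit solution}

Let $\theta>0$, and let $F$ be non-negative, non-decreasing and moderate on $\N$. For $l=1,2$, write $x_l=x(\theta,\mu_l)$, $z_l=z(\theta,\mu_l)$ and $d_l=R_{\theta,\mu_l}F$. Define the increasing functions
\[
U(i)=\frac{z_1^{-i}-x_1^i}{z_1^{-1}-x_1},\qquad Z(i)=x_1^{-i}-z_1^i.
\]
The threshold is determined by the sign of
\begin{equation}\label{eq:G}
G(n)=\sum_{i=1}^nU(i)\big(F(i)-\theta\kappa\big)+U(n)\sum_{k=1}^\infty x_2^k\big(F(n+k)-\theta\kappa\big)-\mu_1\kappa,\qquad n\in\N_0.
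\end{equation}
Note that $G(0)<0$, and put $i^*=\sup\{n:G(n)\leq0\}$.

\begin{proposition}\label{prop:solve}
Equation~\eqref{eq:d} has exactly one moderate non-decreasing solution $d$. For all $i\in\N_0$,
\[
d(i)\leq\kappa\iff G(i)\leq0\iff i\leq i^*.
\]
We have $i^*=\infty$ if and only if $\sup F\leq\theta\kappa$, and then $d=d_1$. If $n=i^*$ is finite, then
\begin{equation}\label{eq:dn}
d(n)=\kappa+\frac{G(n)}{\mu_1\big(U(n+1)-x_2U(n)\big)},\qquad d(n+1)=\kappa+\frac{x_2G(n+1)}{\lambda\big(U(n+1)-x_2U(n)\big)},
\end{equation}
and
\begin{equation}\label{eq:di}
d(i)=\begin{cases}
d_1(i)+\big(d(n+1)-d_1(n+1)\big)Z(i)/Z(n+1),& i\leq n+1,\\[2pt]
d_2(i)+\big(d(n+1)-d_2(n+1)\big)z_2^{\,i-n-1},& i\geq n+1.
\end{cases}
\end{equation}
\end{proposition}
\begin{proof}
We first show existence. Equation~\eqref{eq:d} says that $d=\mathcal Td$, where $\mathcal Td(0)=0$ and
\[
\mathcal Td(i)=\frac{F(i)+\lambda d(i+1)+\big[\mu_2d(i)-\chi(d(i))\big]+\chi(d(i-1))}{\theta+\lambda+\mu_2},\qquad i\in\N.
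\]
Both $\chi(y)$ and $\mu_2y-\chi(y)$ are non-decreasing and vanish at $0$. Hence $\mathcal T$ preserves the pointwise order, and it maps non-negative non-decreasing functions to such functions. Let $\bar d(0)=0$ and $\bar d(i)=\sum_{k\geq0}\lambda^k(\theta+\lambda)^{-k-1}F(i+k)$ for $i\in\N$. This function is moderate and non-decreasing, and $(\theta+\lambda)\bar d(i)-\lambda\bar d(i+1)=F(i)$. So $\mathcal T\bar d\leq\bar d$. The iterates $\mathcal T^k0$ therefore increase to a non-decreasing solution $d\leq\bar d$.

Next, we show that $G$ changes sign at most once. Write
\[
f=F-\theta\kappa,\qquad P_n=\sum_{i=1}^nU(i)f(i)-\mu_1\kappa,\qquad Q_n=\sum_{k\geq1}x_2^kf(n+k).
\]
As $Q_n=x_2(f(n+1)+Q_{n+1})$, we have
\begin{equation}\label{eq:GPQ}
G(n)=P_n+U(n)Q_n,\qquad G(n+1)=P_n+U(n+1)Q_n/x_2.
\end{equation}
If $Q_n\leq0$, then $f\leq0$ on $\{1,\dots,n+1\}$ by monotonicity, and so $G(n)<0$. Consequently, $G(n)>0$ implies $Q_n>0$, and then $G(n+1)>G(n)>0$.

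Now let $d$ be any moderate non-decreasing solution, and let $n=\sup\{i:d(i)\leq\kappa\}$. Suppose that $n=\infty$. Then $d$ converges, and letting $i\to\infty$ in Equation~\eqref{eq:d} gives $\sup F=\theta\lim d\leq\theta\kappa$. This inequality makes $G$ negative everywhere, so $i^*=\infty$. Moreover, $\chi(d)=\mu_1d$, so $d=d_1$ by Lemma~\ref{lem:R}.

Suppose that $n<\infty$. Put $y=d-\kappa$, and let $a_i=\mu_1$ for $i\leq n$ and $a_i=\mu_2$ for $i>n$. Then $\chi(d(i))=\mu_1\kappa+a_iy(i)$, so that
\begin{equation}\label{eq:y}
(\theta+\lambda+a_i)y(i)-\lambda y(i+1)-a_{i-1}y(i-1)=f(i),\quad i\in\N,\qquad y(0)=-\kappa.
\end{equation}
We have $U(0)=0$, $U(1)=1$ and $\mu_1U(i+1)=(\theta+\lambda+\mu_1)U(i)-\lambda U(i-1)$. Multiply Equation~\eqref{eq:y} by $U(i)$ and sum over $1\leq i\leq n$. Separately, multiply it by $x_2^{i-n}$ and sum over $i>n$. In both sums the interior terms cancel, which leaves
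\begin{align*}
\mu_1U(n+1)y(n)-\lambda U(n)y(n+1)&=P_n,\\
\lambda y(n+1)-\mu_1x_2y(n)&=Q_n.
\end{align*}
For $n=0$, the first equation just says that $y(0)=-\kappa$. Solving this system and using Equation~\eqref{eq:GPQ} yields Equation~\eqref{eq:dn}. The denominators there are positive and $y(n)\leq0<y(n+1)$, so $G(n)\leq0<G(n+1)$. It follows that $n=i^*$ and that $\sup F>\theta\kappa$.

Finally, $d-d_1$ satisfies the homogeneous form of Equation~\eqref{eq:lin} with $(q,a)=(\theta,\mu_1)$ for $1\leq i\leq n$. It is therefore a multiple of $Z$ on $\{0,\dots,n+1\}$. Likewise, $d-d_2$ satisfies the homogeneous equation with $a=\mu_2$ for $i\geq n+2$. Being moderate, it is a multiple of $z_2^i$ for $i\geq n+1$. This proves Equation~\eqref{eq:di}, and with it uniqueness.
\end{proof}

\subsection{From increments to saved costs}

The next lemma treats one exponential phase of control with rate $\nu$, at the end of which a reward $g$ is paid. Section~\ref{sect:exact} uses $g=0$, and Section~\ref{sect:approx} uses the general case.

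\begin{lemma}\label{lem:phase}
Let $\nu>0$, $\theta=\alpha+\nu$ and $g\in\cC$. Suppose that $F=\Delta h+\nu(D-\Delta g)$ is non-negative and non-decreasing on $\N$. Take $d$ and $i^*$ from Proposition~\ref{prop:solve}, and put
\[
v(i)=\E_i\int_0^\infty e^{-\theta t}\big(\psi(d(X(t)))+\nu g(X(t))\big)dt,\qquad
\phi^*(i)=\begin{cases}\mu_1&\text{if }i\leq i^*,\\ \mu_2&\text{if }i>i^*.\end{cases}
\]
Then $v\in\cC$, $\Delta v=D-d$ and $\theta\pi(v)=\pi(\psi(d))+\nu\pi(g)$. Furthermore,
\begin{equation}\label{eq:hjb}
r(i,a)^++L_av(i)+\nu g(i)\leq\theta v(i),\qquad i\in\N_0,\ a\in\{\mu_1,\mu_2\}.
\end{equation}
For $a=\phi^*(i)$, equality holds and $r(i,a)\geq0$.
\end{lemma}
\begin{proof}
As $d$ is non-decreasing, $\psi(d)\in\cC$. The process $X$ is monotone in its starting state. Together with Equation~\eqref{eq:growth} for $\zeta$ close to $1$, this gives $v\in\cC$. The formula for $\pi(v)$ follows from stationarity. Conditioning on the first jump yields
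\begin{equation}\label{eq:res}
\theta v-L_\mu v=\psi(d)+\nu g.
\end{equation}
Consider Equation~\eqref{eq:lin} with $(q,a)=(\theta,\mu)$. By Equation~\eqref{eq:res}, $\Delta v$ solves it with right-hand side $\Delta(\psi(d))+\nu\Delta g$. The functions $D$ and $d$ solve it with right-hand sides $\Delta h+\nu D$ and $F-\Delta(\psi(d))$, respectively. Uniqueness gives $\Delta v=D-d$. Hence,
\[
r(i,a)+L_av(i)=L_\mu v(i)+(a-\mu)(d(i)-\kappa)\leq L_\mu v(i)+\psi(d(i)),
\]
with equality for $a=\phi^*(i)$. Since $v\in\cC$, we have $(a-\mu)\Delta v\geq0$, and so also $L_av\leq L_\mu v\leq L_\mu v+\psi(d)$. These two bounds and Equation~\eqref{eq:res} prove Equation~\eqref{eq:hjb}. Lastly, $r(i,\phi^*(i))=\psi(d(i))+(\phi^*(i)-\mu)\Delta v(i)\geq0$.
\end{proof}

\section{The exact saved costs $s_\alpha(i)$ and $s_\alpha(\pi)$}\label{sect:exact}

We can now give the quantities that are approximated in \cite[Sections~4--6]{KKS}.

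\begin{theorem}\label{thm:exact}
Let $\alpha\geq0$, let $T$ be exponential with rate $\beta$, and let Assumptions~\ref{ass:h} and~\ref{ass:F} hold. Take $i^*$ and $d$ from Proposition~\ref{prop:solve}, with $\theta=\alpha+\beta$ and $F=\Delta h+\beta D$. Then the policy $\phi^*$ with threshold $i^*$ is optimal for every starting state and for $\pi$, and
\begin{equation}\label{eq:si}
s_\alpha(i)=\frac{c_\mu+\lambda(D(1)-d(1))}{\theta}+\sum_{j=1}^i\big(D(j)-d(j)\big).
\end{equation}
Put $\gamma=\delta(1-\rho)$. If $\mu=\mu_2$, then
\begin{equation}\label{eq:spi2}
s_\alpha(\pi)=\frac\gamma\theta\sum_{i=0}^{i^*}\rho^i\big(\kappa-d(i)\big).
\end{equation}
If $\mu=\mu_1$, then $s_\alpha(\pi)=0$ when $i^*=\infty$, and otherwise
\begin{equation}\label{eq:spi1}
s_\alpha(\pi)=\frac{\gamma\rho^{i^*}}{\theta(\theta+\gamma)}\Bigg(\sum_{k=1}^\infty\rho^k\big(F(i^*+k)-\theta\kappa\big)-\lambda\big(d(i^*+1)-d(i^*)\big)\Bigg).
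\end{equation}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:phase} with $\nu=\beta$ and $g=0$. By Equation~\eqref{eq:growth}, $e^{-\theta t}\E v(Y(t))\to0$ as $t\to\infty$. Dynkin's formula and Equation~\eqref{eq:hjb} then give, for every policy and every $u\geq0$,
\begin{equation}\label{eq:verify}
\int_u^\infty e^{-\theta(t-u)}m_+(t)\,dt\leq\E\,v(Y(u)).
\end{equation}
For $\phi^*$ we have equality and $m_+=m$. Take $u=0$. As $m\leq m_+$, Lemma~\ref{lem:reward} shows that $\phi^*$ is optimal, that $s_\alpha(i)=v(i)$, and that $s_\alpha(\pi)=\pi(v)=\pi(\psi(d))/\theta$.

Equation~\eqref{eq:si} follows from $\Delta v=D-d$ and from Equation~\eqref{eq:res} in state $0$, where $\psi(0)=c_\mu$. For $\mu=\mu_2$, the expression $\pi(\psi(d))/\theta$ is Equation~\eqref{eq:spi2}. For $\mu=\mu_1$, it equals $\gamma\Sigma/\theta$, with $\Sigma=\sum_{i>i^*}\rho^i(d(i)-\kappa)$. If $i^*$ is finite, we multiply Equation~\eqref{eq:y} by $\rho^i$ and sum over $i>i^*$. Using $\lambda=\mu_1\rho$, we find
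\[
(\theta+\gamma)\Sigma+\lambda\rho^{i^*}\big(d(i^*+1)-d(i^*)\big)=\sum_{i>i^*}\rho^i\big(F(i)-\theta\kappa\big).
\]
This gives Equation~\eqref{eq:spi1}.
\end{proof}

The theorem includes the tie $d(i^*)=\kappa$, in which a test with a positive error margin cannot settle the sign of $d(i^*)-\kappa$. For general $h$, the formulas contain convergent series in the values of $h$. For polynomials, these can be summed.

\begin{corollary}\label{cor:poly}
In Theorem~\ref{thm:exact}, let $h$ be a polynomial. Then $i^*$ and $s_\alpha(\pi)$ can be computed exactly with three square roots and $O(\log^2(i^*+2))$ arithmetic operations and comparisons of real numbers. If $i^*=\infty$, then $O(1)$ operations suffice. The implied constants depend only on the degree of $h$.
\end{corollary}
\begin{proof}
The square roots give $x(\alpha,\mu)$, $x_1$ and $x_2$. Finite and convergent infinite sums of $i^ly^i$ over consecutive integers $i$ have closed forms, obtained from the geometric series or, for $y=1$, from power sums. Hence $D$, $F$, $d_1$, $d_2$ and $G$ are linear combinations of boundedly many functions $i^ly^i$, with coefficients that take $O(1)$ operations to compute. From $\lim F$ we see whether $i^*=\infty$. If it is finite, doubling and bisection locate the sign change of $G$ in $O(\log(i^*+2))$ evaluations. By repeated squaring, each evaluation takes $O(\log(i^*+2))$ operations. The sums in Equations~\eqref{eq:spi2} and~\eqref{eq:spi1} are of the same kind.
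\end{proof}

\section{The saved cost for a general control period}\label{sect:compare}

From here on, the queue starts in $\pi$. Our upper bounds rest on one observation: whatever policy has been used so far, a fresh exponential period is worth no more on average than it was at time $0$. Indeed, $v\in\cC$, so Equations~\eqref{eq:verify} and~\eqref{eq:deplete} give
\begin{equation}\label{eq:restart}
\int_u^\infty e^{-(\alpha+\beta)(t-u)}m_+(t)\,dt\leq s_\alpha(\pi)\qquad\text{for every policy and every }u\geq0.
\end{equation}
For the lower bounds we use Hardy's lemma: if $f_1,f_2\geq0$ and $\int_0^tf_1\geq\int_0^tf_2$ for all $t$, then $\int_0^\infty f_1f\geq\int_0^\infty f_2f$ for every non-negative non-increasing $f$. It follows by writing $f$ as a mixture of indicators of intervals that start at $0$.

Fix $\alpha\geq0$, $\beta>0$ and the distribution of $T$. With $\theta=\alpha+\beta$, define
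\begin{equation}\label{eq:constants}
\Psi(t)=\sup_{0\leq u\leq t}e^{\beta u}w(u),\qquad
\underline C=\inf_{t>0}\frac{\int_0^te^{-\alpha u}w(u)\,du}{\int_0^te^{-\theta u}\,du},\qquad
\overline C=\theta\int_0^\infty e^{-\theta t}\Psi(t)\,dt.
\end{equation}
These constants do not involve the queue. Both equal $1$ if $T$ is exponential with rate $\beta$.

\begin{theorem}\label{thm:compare}
Let $T>0$ have any distribution with a finite mean.
\begin{enumerate}
\item Under Assumptions~\ref{ass:h} and~\ref{ass:F}, with $s_\alpha(\pi)$ and $\phi^*$ as in Theorem~\ref{thm:exact},
\[
\underline C\,s_\alpha(\pi)\leq s_\alpha^{\phi^*}(\pi;T)\leq s_\alpha(\pi;T)\leq\overline C\,s_\alpha(\pi).
\]
\item Over all instances $(\lambda,\mu_1,\mu_2,\mu,c_{\mu_2},h)$ that satisfy these assumptions and have $s_\alpha(\pi)>0$, the ratio $s_\alpha(\pi;T)/s_\alpha(\pi)$ has infimum $\underline C$ and supremum $\overline C$. The infimum is the same if $h$ is required to be convex.
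\end{enumerate}
\end{theorem}
\begin{proof}
We start with the lower bound. The function $r^*(i)=r(i,\phi^*(i))$ equals $\delta(D(i)-\kappa)\one_{\{i>i^*\}}$ if $\mu=\mu_1$, and $\delta(\kappa-D(i))\one_{\{i\leq i^*\}}$ if $\mu=\mu_2$. It is non-negative by Lemma~\ref{lem:phase}, and $D$ is non-decreasing, so $r^*\in\cC$. Under $\phi^*$, the queue $Y$ is a birth-death process and hence stochastically monotone. Its transition operators therefore satisfy $P^*_tr^*\in\cC$. By the Markov property and Equation~\eqref{eq:deplete},
\[
m(t+u)=\E\big[P_t^*r^*(Y(u))\big]\leq\pi(P_t^*r^*)=m(t),\qquad t,u\geq0.
\]
So $m$ is non-negative and non-increasing. Hardy's lemma and Lemma~\ref{lem:reward} give
\[
s_\alpha^{\phi^*}(\pi;T)=\int_0^\infty e^{-\alpha t}w(t)m(t)\,dt\geq\underline C\int_0^\infty e^{-\theta t}m(t)\,dt=\underline C\,s_\alpha(\pi).
\]

For the upper bound, note that $\Psi$ is non-decreasing and right-continuous. Let $d\Psi$ be the measure on $[0,\infty)$ that gives $[0,t]$ mass $\Psi(t)$. We have $e^{-\alpha t}w(t)\leq e^{-\theta t}\Psi(t)$. For any policy, Tonelli's theorem and Equation~\eqref{eq:restart} yield
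\begin{align*}
s^\phi_\alpha(\pi;T)\leq\int_0^\infty e^{-\theta t}\Psi(t)m_+(t)\,dt
&=\int_{[0,\infty)}e^{-\theta u}\int_u^\infty e^{-\theta(t-u)}m_+(t)\,dt\,d\Psi(u)\\
&\leq s_\alpha(\pi)\int_{[0,\infty)}e^{-\theta u}\,d\Psi(u)=\overline C\,s_\alpha(\pi).
\end{align*}
The instances that prove the second statement are constructed in Appendix~\ref{app:sharp}.
\end{proof}

The constants obey the simpler bounds
\begin{equation}\label{eq:simple}
1-\E\,e^{-\beta T}\leq\underline C,\qquad\overline C\leq1+\beta\,\E T.
\end{equation}
By Hardy's lemma, $\underline C$ is smallest for $\alpha=0$. In that case, the first bound follows from $\int_0^tw=\E\min(T,t)$ and $\beta\min(T,t)\geq(1-e^{-\beta T})(1-e^{-\beta t})$. For the second, monotonicity of $w$ gives $\Psi(t)\leq1+\beta\int_0^te^{\beta u}w(u)\,du$, so that $\overline C\leq1+\beta\int_0^\infty e^{-\alpha u}w(u)\,du$.

A length $T$ with mean $1/\beta$ is \emph{harmonic new better than used in expectation} (HNBUE) if $\int_t^\infty w\leq e^{-\beta t}/\beta$ for all $t\geq0$. This class contains all distributions with increasing failure rate~\cite{Klefsjo}. Examples are constants, uniform distributions, and gamma and Weibull distributions with shape at least $1$.

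\begin{corollary}\label{cor:two}
Let $\E T=1/\beta$, and let Assumptions~\ref{ass:h} and~\ref{ass:F} hold. Then $s_\alpha(\pi;T)\leq2s_\alpha(\pi)$. This remains true if $T$ is revealed to the controller at time $0$. If $T$ is HNBUE, then
\[
s_\alpha(\pi)\leq s^{\phi^*}_\alpha(\pi;T)\leq s_\alpha(\pi;T)\leq2s_\alpha(\pi).
\]
\end{corollary}
\begin{proof}
By Equation~\eqref{eq:simple}, $\overline C\leq2$. If $T=t$ is revealed, the same equation bounds the saved cost by $(1+\beta t)s_\alpha(\pi)$, which we average over $t$. For HNBUE lengths, $\int_0^tw\geq(1-e^{-\beta t})/\beta$, so $\underline C\geq1$.
\end{proof}

Thus, Theorem~\ref{thm:exact} gives the exact worst-case saved cost over all HNBUE periods with a given mean. The single threshold policy $\phi^*$ secures this amount, and at least half of the optimum, for all of them.

\begin{remark}
For $\alpha=0$ and constant $T=1/\beta$, we have $\overline C=2$. So the factor $2$ cannot be lowered under Assumption~\ref{ass:F}. We make no such claim for convex holding costs.
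\end{remark}

\section{$\epsilon$-approximation of $s_\alpha(\pi;T)$}\label{sect:approx}

For convex $h$, repeated use of Proposition~\ref{prop:solve} determines $s_\alpha(\pi;T)$ to any accuracy. Following \cite{Carr,BET}, we measure the age of the control period by an independent Poisson process $N(t)$ of rate $\nu$, and we use $k$ of its phases.

\begin{algo}[Exact phases for a general control period]\label{alg}\leavevmode
\begin{enumerate}
\item Set $w_j=w(j/\nu)$ for $0\leq j<k$ and $w_j=0$ for $j\geq k$. Set $q_j=w_{j+1}/w_j$, with $0/0=0$, and $d^{(k)}=D$.
\item For $j=k-1,\dots,0$, take $d^{(j)}$ and its threshold $i_j$ from Proposition~\ref{prop:solve}, with
\[
\theta=\alpha+\nu,\qquad F=\Delta h+\nu\big(q_jd^{(j+1)}+(1-q_j)D\big).
\]
\item Return the value
\[
\tilde s=\sum_{j=0}^{k-1}\frac{\nu^jw_j}{(\alpha+\nu)^{j+1}}\,\pi\big(\psi(d^{(j)})\big),
\]
and the randomised policy $\tilde\phi$ that uses threshold $i_j$ while $N=j<k$, and rate $\mu$ once $N\geq k$.
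\end{enumerate}
\end{algo}

As $h$ is convex, each $F$ in step~2 is non-negative and non-decreasing on $\N$, so the algorithm is well defined.

\begin{theorem}\label{thm:approx}
Let $T>0$ have a finite mean and let $0<\epsilon<1/2$. There are $\nu$ and $k$, depending only on $\epsilon$ and the distribution of $T$, with the following property. For every $\alpha\geq0$ and every instance with a convex $h$ satisfying Assumption~\ref{ass:h},
\begin{equation}\label{eq:sandwich}
\tilde s-\cE\leq s^{\tilde\phi}_\alpha(\pi;T)\leq s_\alpha(\pi;T)\leq\tilde s+\cE,
\end{equation}
with $\cE=\epsilon\,\pi(\psi(D))$. If $T$ has no atoms, the same holds with $\cE=\epsilon\,s_\alpha(\pi;T)$.

If $T$ has a density bounded by $Kbe^{-bt}$ for some $K,b>0$, then $k=O(\epsilon^{-2}\log(1/\epsilon))$ suffices for the relative error bound. The implied constant depends only on $K$.
\end{theorem}
\begin{proof}
Put $v_j=0$ for $j\geq k$. For $j=k-1,\dots,0$, let $v_j$ be the function of Lemma~\ref{lem:phase} with $g=q_jv_{j+1}$. By induction, $\Delta v_j=D-d^{(j)}$, and the function $F$ of that lemma is the one in step~2. As $w_0=1$ and $w_jq_j=w_{j+1}$, the formula for $\pi(v)$ gives $\pi(v_0)=\tilde s$. Multiplying Equation~\eqref{eq:hjb} by $w_j$ yields
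\[
w_jr(i,a)^++(L_a-\alpha)(w_jv_j)(i)+\nu\big(w_{j+1}v_{j+1}(i)-w_jv_j(i)\big)\leq0.
\]
Consider either $\tilde\phi$ or a policy that is independent of $N$. We apply Dynkin's formula to $e^{-\alpha t}w_{N(t)}v_{N(t)}(Y(t))$. The mean of this process tends to $0$, by Equation~\eqref{eq:growth} and because $\Prob(N(t)<k)$ decays exponentially. Hence,
\begin{equation}\label{eq:phaseverify}
\E\int_0^\infty e^{-\alpha t}w_{N(t)}\,r(Y(t),a(t))^+dt\leq\tilde s.
\end{equation}
For $\tilde\phi$, equality holds and the rewards are non-negative. By Lemma~\ref{lem:reward}, Equation~\eqref{eq:sandwich} therefore holds for any $\cE$ that bounds
\begin{equation}\label{eq:error}
\E\int_0^\infty e^{-\alpha t}\,|w_{N(t)}-w(t)|\,r(Y(t),a(t))^+dt
\end{equation}
for all these policies.

Given the path of $N$, each of them is still a policy, so Equations~\eqref{eq:deplete} and~\eqref{eq:restart} hold conditionally on $N$. Since $r(i,a)^+\leq\psi(D(i))$ and $\psi(D)\in\cC$, the first of these gives $m_+\leq\pi(\psi(D))$. As $h$ is convex, we may use the second with $\beta=1$. Together with Theorem~\ref{thm:compare} and Equation~\eqref{eq:simple}, it gives
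\[
\int_l^{l+1}e^{-\alpha t}m_+(t)\,dt\leq\frac{e}{1-\E e^{-T}}\,s_\alpha(\pi;T),\qquad l\in\N_0.
\]
So Expression~\eqref{eq:error} is at most $\Gamma_1\pi(\psi(D))$, and also at most $e\,\Gamma_2\,s_\alpha(\pi;T)/(1-\E e^{-T})$, where
\[
\Gamma_1=\int_0^\infty\E|w_{N(t)}-w(t)|\,dt,\qquad\Gamma_2=\sum_{l=0}^\infty\E\sup_{l\leq t\leq l+1}|w_{N(t)}-w(t)|.
\]
These numbers depend only on $\nu$, $k$ and $w$.

Let $\nu\to\infty$ and $k/\nu\to\infty$. Then $N(t)/\nu\to t$ in probability, uniformly on bounded intervals. So $w_{N(t)}\to w(t)$ in probability at continuity points of $w$, and uniformly on bounded intervals if $w$ is continuous. For $\nu\geq1$, the Chernoff bound $\Prob(N(l)\leq\nu l/2)\leq e^{-l/8}$ gives
\[
\E\sup_{t\geq l}|w_{N(t)}-w(t)|\leq2w(l/2)+e^{-l/8}.
\]
This is summable in $l$, because $\E T<\infty$. By dominated convergence, $\Gamma_1\to0$, and $\Gamma_2\to0$ if $T$ has no atoms. This proves the first two claims.

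For the last claim, rescale time so that $b=1$. Then $w(t)\leq Ke^{-t}$ and $|w(t)-w(t')|\leq K|t-t'|e^{-\min(t,t')}$. Put $\sigma_l=\min(l,N(l)/\nu)$ and $M_l=\sup_{t\leq l+1}|N(t)/\nu-t|$. Bounding the time change and the truncation at $k$ separately, we get
\[
\sup_{l\leq t\leq l+1}|w_{N(t)}-w(t)|\leq K\big(M_l+e^{-k/(2\nu)}\big)e^{-\sigma_l/2}.
\]
Doob's inequality gives $\E M_l^2\leq4(l+1)/\nu$, and the Chernoff bound gives $\E e^{-\sigma_l}\leq2e^{-l/8}$. By the Cauchy--Schwarz inequality, $\Gamma_2=O\big(K(\nu^{-1/2}+e^{-k/(2\nu)})\big)$. Moreover, $\Prob(T\leq1/(2K))\leq1/2$, so $1-\E e^{-T}\geq(1-e^{-1/(2K)})/2$. It thus suffices to take $\nu$ of order $\epsilon^{-2}$ and $k/\nu$ of order $\log(1/\epsilon)$.
\end{proof}

The theorem bounds the number of applications of Proposition~\ref{prop:solve}. The work within one application still depends on the instance.

\section{Computational results}\label{sect:num}

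We first evaluate Theorem~\ref{thm:exact} for four instances from \cite[Tables~5 and~7]{KKS}. These have $\alpha=0$ and $h(i)=5i$, so that $D(i)=5i/(\mu-\lambda)$ and $F(i)=5+5\beta i/(\mu-\lambda)$. Table~\ref{tab:exact} shows the sign change of $G$, which certifies the threshold. The thresholds and saved costs agree with those in~\cite{KKS} to the printed precision.

\begin{table}[H]
\centering
\caption{Rounded values from Theorem~\ref{thm:exact}, and the number of VI iterations reported in~\cite{KKS} for $\epsilon=0.001$.}
\label{tab:exact}
\begin{tabular}{|c|c|c|c|c|c|c|r|r|r|r|}
\hline
\multicolumn{6}{|c|}{Instance}&\multicolumn{4}{c|}{Theorem~\ref{thm:exact}}&\multicolumn{1}{c|}{\cite{KKS}}\\
\hline
$\beta$&$\lambda$&$\mu_1$&$\mu_2$&$c_{\mu_2}$&$\mu$&$i^*$&$G(i^*)$&$G(i^*+1)$&$s_0(\pi)$&Iterations\\
\hline
0.1&0.1&0.35&0.45&10&$\mu_1$&5&$-1.72$&41.67&0.0119&254\\
0.02&0.31&0.33&0.34&4&$\mu_1$&1&$-68.34$&36.12&1709.399&6042\\
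0.1&0.1&0.35&0.45&10&$\mu_2$&6&$-6.68$&35.52&94.912&250\\
0.01&0.33&0.3&0.36&10&$\mu_2$&0&$-50.00$&10.00&83.333&10663\\
\hline
\end{tabular}
\end{table}

Next, we evaluate the constants of Theorem~\ref{thm:compare} for $\alpha=0$ and $\E T=1/\beta$. Suppose that the failure rate of $T$ is increasing and crosses $\beta$ at time $t_0$. Then $e^{\beta t}w(t)$ increases up to $t_0$ and decreases afterwards, so $\overline C=w(t_0-)+\beta\int_0^{t_0}w$. Table~\ref{tab:const} lists some cases. For example, an Erlang period with two phases saves at least the amount given by Theorem~\ref{thm:exact} and less than $19\%$ more, for every queue that satisfies our assumptions.

\begin{table}[H]
\centering
\caption{Infimum and supremum of $s_0(\pi;T)/s_0(\pi)$ under Assumptions~\ref{ass:h} and~\ref{ass:F}, for $\E T=1/\beta$.}
\label{tab:const}
\begin{tabular}{|l|c|c|}
\hline
Distribution of $T$&Infimum&Supremum\\
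\hline
Erlang with two phases&1&$1+1/(2e)\approx1.18$\\
Uniform on $[0,2/\beta]$&1&$5/4$\\
Weibull with shape 2&1&$\approx1.30$\\
Constant&1&2\\
\hline
\end{tabular}
\end{table}

\appendix

\section{Equality of the saved cost and the accumulated reward}\label{app:reward}

In this section, we prove Lemma~\ref{lem:reward}. As $c_\mu-c_a=-\kappa(a-\mu)$ and $\E T<\infty$, the service cost terms on the two sides are finite and equal. The remaining integrands, $h(X)-h(Y^T)$ and $(a-\mu)D(Y)$, are non-negative if $\mu=\mu_1$ and non-positive if $\mu=\mu_2$. So both sides are well defined. Since $T$ is independent of $(Y,a)$, it suffices to show that
\begin{equation}\label{eq:holding}
\E\int_0^\infty e^{-\alpha u}\big(h(X(u))-h(Y^T(u))\big)du=\E\int_0^Te^{-\alpha u}(a(u)-\mu)D(Y(u))\,du.
\end{equation}
Let $V(i)=\sum_{j\leq i}D(j)$. Equation~\eqref{eq:D} says that $h+L_\mu V-\alpha V$ is constant. Also, $L_aV=L_\mu V-(a-\mu)D$. Dynkin's formula therefore gives
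\[
e^{-\alpha t}\,\E\big[V(X(t))-V(Y^T(t))\big]=\E\int_0^te^{-\alpha u}\Big(h(Y^T(u))-h(X(u))+\one_{\{u\leq T\}}(a(u)-\mu)D(Y(u))\Big)du.
\]

First, let $T$ be bounded. After a fixed time, both $X$ and $Y^T$ are M/M/1 queues with rate $\mu$, so they converge in distribution to $\pi$. For $1<\zeta<1/\rho$, the function $f(i)=\zeta^i$ satisfies $L_\mu f\leq-(\zeta-1)(\mu/\zeta-\lambda)f+\mu$. With Equation~\eqref{eq:growth}, this bounds $\E\zeta^{X(t)}$ and $\E\zeta^{Y^T(t)}$ uniformly in $t$. As $V$ is moderate, uniform integrability shows that $\E V(X(t))$ and $\E V(Y^T(t))$ both tend to $\pi(V)$. Letting $t\to\infty$ proves Equation~\eqref{eq:holding}.

For general $T$, we apply this to $T\wedge n$. The path $Y^{T\wedge n}$ is monotone in $n$, and it equals $Y^T$ once $n\geq T$. Monotone convergence on both sides completes the proof.\qed

\section{Verification that the constants are best possible}\label{app:sharp}

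In this section, we prove the second statement of Theorem~\ref{thm:compare}. Both families of instances are indexed by an integer $n\to\infty$, and have $\mu_1=1$, $\mu=\mu_2$ and $c_{\mu_2}=\delta$. Thus, $\kappa=1$ and $r(i,a)=(\mu-a)(1-D(i))$. As before, $\theta=\alpha+\beta$.

\subsection{The lower constant}

We construct a queue in which slow service earns a nearly constant reward rate for $t_0$ time units, and almost nothing afterwards. Fix $t_0>0$, and take
\[
\lambda=n^2,\qquad\mu_2=n^2+n,\qquad M=\lceil n^2t_0\rceil,\qquad h(i)=K(i-M)^+,
\]
with $K>0$ such that $D(M)=1$. This $h$ is convex, so $D\geq1$ on $\{M,M+1,\dots\}$. Equation~\eqref{eq:D} is homogeneous for $1\leq i\leq M$. With $x=x(\alpha,\mu)\leq\rho$ and $z=z(\alpha,\mu)$, we get
\begin{equation}\label{eq:Dsmall}
D(i)=\frac{x^{-i}-z^i}{x^{-M}-z^M}\leq\rho^{M-i}=\Big(\frac n{n+1}\Big)^{M-i},\qquad i\leq M.
\end{equation}

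Consider the policy that always selects $\mu_1$, and let $t<t_0$. We have $\E Y(0)=n$, so $(Y(0)+A(t))/n^2\to t$ in probability. By Equation~\eqref{eq:Dsmall}, $D(Y(t))\to0$ in probability, and hence $m_+(t)/n^2\to1$. Equation~\eqref{eq:restart} and Fatou's lemma give
\begin{equation}\label{eq:lowexp}
\liminf_{n\to\infty}s_\alpha(\pi)/n^2\geq\int_0^{t_0}e^{-\theta t}dt.
\end{equation}

Next, we bound $s_\alpha(\pi;T)$ from above. Let $u(i)=\min\{1,(1-(i-M)/n)^+\}$ and $f(i)=\sum_{j>i}u(j)$. Then $0\leq f\leq M+n$ and $r(i,a)^+\leq(\mu-a)u(i)$. Also, $L_af(i)\leq au(i)-\lambda u(i+1)$, so that
\[
r(i,a)^++L_af(i)\leq(\mu-\lambda)u(i)+\lambda\big(u(i)-u(i+1)\big)\leq2n.
\]
By Dynkin's formula and $r^+\leq\delta$, every policy satisfies $\int_0^tm_+\leq\min\{\delta t,M+n+2nt\}$. Let $\sigma$ be a random variable with $\Prob(\sigma>t)=e^{-\alpha t}w(t)$, which has a finite mean. Lemma~\ref{lem:reward} gives $s_\alpha(\pi;T)\leq\E\min\{\delta\sigma,M+n+2n\sigma\}$. By dominated convergence,
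\[
\limsup_{n\to\infty}s_\alpha(\pi;T)/n^2\leq\E\min\{\sigma,t_0\}=\int_0^{t_0}e^{-\alpha t}w(t)\,dt.
\]
We divide by Equation~\eqref{eq:lowexp} and take the infimum over $t_0$. This shows that the infimum of the ratio is at most $\underline C$.\qed

\subsection{The upper constant}

Now we choose $h$ such that $\Delta h+\beta D$ is constant. Take
\[
\lambda=n^3,\qquad\mu_2=n^3+n^2,\qquad z_2=z(\theta,\mu_2),\qquad\Delta h(i)=\alpha+\beta z_2^i,\quad i\in\N.
\]
Substitution in Equation~\eqref{eq:D} shows that $D(i)=1-z_2^i$. So $\Delta h+\beta D=\theta$ on $\N$, and both assumptions hold. Proposition~\ref{prop:solve} gives $i^*=\infty$ and $d(i)=1-z_1^i$, where $z_1\leq n^{-3}$. By Equation~\eqref{eq:spi2},
\begin{equation}\label{eq:upexp}
s_\alpha(\pi)=\frac{\delta(1-\rho)}{\theta(1-\rho z_1)}=\frac{n^2}\theta\,(1+o(1)).
\end{equation}
From $(1-z_2)(\mu-\lambda z_2)=\theta z_2$ we get $1/z_2\leq1+\theta/n^2$. As $\delta\geq n^3$, it follows that
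\begin{equation}\label{eq:rlow}
r(i,\mu_1)=\delta z_2^i\geq n^3e^{-\theta i/n^2}.
\end{equation}

We will use slow service in short bursts, near the times at which $e^{\beta t}w(t)$ sets a record. Fix $0<\eta<1$ and $J\in\N$. Choose $0=\tau_0\leq\tau_1\leq\dots\leq\tau_{J-1}$ with
\begin{equation}\label{eq:tau}
\tau_j\leq j\eta,\qquad e^{\beta\tau_j}w(\tau_j)\geq(1-\eta)\Psi(j\eta).
\end{equation}
This can be done inductively. If $\Psi(j\eta)=\Psi((j-1)\eta)$, we take $\tau_j=\tau_{j-1}$. Otherwise, a suitable $\tau_j$ exists in $((j-1)\eta,j\eta]$. For $n\geq J$, let $\phi$ be the deterministic schedule that selects $\mu_1$ exactly on the intervals
\[
I_j=\big(\tau_j+j\eta/n,\ \tau_j+(j+1)\eta/n\big]\subset[0,(j+1)\eta],\qquad0\leq j<J.
\]
These intervals are disjoint and in increasing order.

Let $\ell(t)$ be the time spent at rate $\mu_1$ up to time $t$. Let $\xi(t)$ be the number of arrivals minus the number of potential service completions up to time $t$. Then
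\[
\E\xi(t)=\delta\ell(t)-n^2t,\qquad Y(t)\leq Y(0)+\sup_{u\leq t}\big(\xi(t)-\xi(u)\big).
\]
For $u\leq J\eta$, the first $\lfloor u/\eta\rfloor$ intervals have ended by time $u$. So $n\ell(u)\geq u-\eta$, and $\E\xi(u)\geq-n^2\eta$. For $t\in I_j$, we have $n\ell(t)\leq(j+1)\eta$, and so $\E\xi(t)\leq n^2((j+1)\eta-\tau_j+o(1))$. Furthermore, $\E Y(0)=n$. The martingale $\xi-\E\xi$ has variance $O(n^3)$ at time $J\eta$, so Doob's inequality gives $\E\sup_{u\leq J\eta}|\xi(u)-\E\xi(u)|=O(n^{3/2})$. Altogether,
\[
\E Y(t)\leq n^2\big((j+2)\eta-\tau_j+o(1)\big),\qquad\text{uniformly in }t\in I_j.
\]
By Equation~\eqref{eq:rlow} and Jensen's inequality, $m(t)\geq(1-o(1))\,n^3e^{\theta\tau_j-\theta(j+2)\eta}$ on $I_j$. Outside these intervals, $m(t)=0$. Lemma~\ref{lem:reward}, right-continuity of $w$ and Equation~\eqref{eq:tau} now yield
\[
\liminf_{n\to\infty}\frac{s^\phi_\alpha(\pi;T)}{n^2}\geq\sum_{j=0}^{J-1}\eta\,e^{\beta\tau_j}w(\tau_j)\,e^{-\theta(j+2)\eta}\geq(1-\eta)e^{-3\theta\eta}\int_0^{(J-1)\eta}e^{-\theta t}\Psi(t)\,dt.
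\]
We divide by Equation~\eqref{eq:upexp}, let $J\to\infty$, and then let $\eta\downarrow0$. This shows that the supremum of the ratio is at least $\overline C$.\qed

\end{document}
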